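# On the likelihood ratio order in testing the rank of a normal mean matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers testing that a $p\times m$ matrix of independent unit-variance normal variables has a mean of rank at most $r$. We show that under the null hypothesis the likelihood ratio statistic is smaller than $\chi^2_{(p-r)(m-r)}$ in the likelihood ratio order, even conditionally on the $r$ largest singular values. This gives tests that remain valid after selection on those singular values, a uniformly more powerful test at every level, and finite-sample error control for sequential rank selection. The proof rests on a sharp inequality for Jack polynomials, which extends an inequality of Katiyar and Zhao for Legendre polynomials. For two proportional means we also find the best exponent with which the classical approximation to the conditional density becomes a likelihood ratio bound. In every dimension it is at least $0.3$ and strictly below the classical value $1/2$.

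## 1. Introduction

Suppose $X$ is a $p\times m$ matrix of independent variables $X_{ij}\sim \mathrm N(M_{ij},1)$, and let $1\le r<m\le p$. We are interested in the hypothesis $H_0:\operatorname{rank}M\le r$. For $r=1$ it says that the $m$ column means are proportional, as in genetic colocalization. The case $r=m-1$ arises in instrumental variables regression, and general $r$ arises in choosing a number of principal components. A known covariance of Kronecker product form can be removed by whitening.

Let $\lambda_1>\dots>\lambda_m$ be the eigenvalues of $X^TX$ and put $q=m-r$. We split the eigenvalues into
$$\ell=(\lambda_1,\dots,\lambda_r),\qquad x=(x_1,\dots,x_q)=(\lambda_{r+1},\dots,\lambda_m).$$
The likelihood ratio statistic is $R=x_1+\dots+x_q$, and it is usually referred to $\chi^2_d$ with $d=(p-r)(m-r)$. It is known that $R$ is stochastically smaller than $\chi^2_d$. Bounds of this kind are due to Schott (1984); see also Guggenberger et al. (2012). To see why, rotate the columns so that the last $q$ have mean zero and regress them on the first $r$. The residual sum of squares is $\chi^2_d$ and is at least $R$.

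For $m=2$, Katiyar and Zhao (2021) reach this bound by another route. Using Legendre polynomials, they show that the density of $R$ divided by the $\chi^2_{p-1}$ density is decreasing. Their inequality holds for each fixed $\lambda_1$, so their argument also proves a conditional statement. We ask whether these stronger properties are peculiar to two vectors or belong to every rank hypothesis.

The question matters whenever a hypothesis is tested only because the large eigenvalues looked interesting, or because its $p$-value passed a screen (Zhao, Small and Su, 2019). A projection argument cannot settle it. For example, take a diagonal $2\times2$ matrix with independent $\mathrm N(0,1)$ and $\mathrm N(\mu,1)$ entries. Its smaller singular value is bounded by a half-normal variable. Yet the ratio of the two densities has derivative
$$2e^{-\mu^2/2}\{\mu\sinh(\mu t)\Phi(-t)-2\cosh(\mu t)\phi(t)\},$$
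which is positive at $t=1$ for large $\mu$.

To describe earlier work on the conditional law, let $\xi_1>\dots>\xi_q$ be the eigenvalues of $Z^TZ$, where $Z$ is a $(p-r)\times q$ standard normal matrix. Write $g$ for their density and define the densities
$$g_\gamma(x\mid\ell)\ \propto\ g(x)\,1\{x_1<\ell_r\}\prod_{i\le r,\ j\le q}(\ell_i-x_j)^\gamma .$$
The true conditional density $f(x\mid \ell)$ depends on $M$. It equals $g_1$ when $M=0$. Choi, Taylor and Tibshirani (2017) base rank tests on $g_1$ and prove exactness under a different, data-dependent hypothesis. The classical strong-signal approximation is $g_{1/2}$ (Muirhead, 1978). For $q=1$, Guggenberger, Kleibergen and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) take critical values from its two-eigenvalue version. They check the unconditional size numerically, at three levels and up to 20 degrees of freedom.

Beyond the case $m=2$ implicit in Katiyar and Zhao (2021), we know of no finite-sample upper bound on the conditional law. Our main result supplies one. Throughout, monotonicity in a vector argument is coordinatewise.

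**Theorem 1.** *Under $H_0$, the ratio $f(x\mid\ell)/g(x)$ is nonincreasing in $x$ for every $\ell$. The density of $R$ divided by the $\chi^2_d$ density is nonincreasing, both conditionally on $\ell$ and unconditionally.*

**Corollary 2.** *Let $0<\alpha<1$.*

*(a) Under $H_0$, for thresholds $0\le a\le b$ that may depend on $\ell$,*
$$\Pr(R>b\mid \ell,\ R>a)\le \Pr(\chi^2_d>b)/\Pr(\chi^2_d>a)$$
*whenever $\Pr(R>a\mid\ell)>0$.*

*(b) Let $c_\alpha(t)$ be the $1-\alpha$ quantile of $\sum_j\xi_j$ given $\xi_1<t$. The test that rejects $H_0$ when $R>c_\alpha(\lambda_r)$ has level $\alpha$ conditionally on $\ell$. Its power is strictly larger than that of the $\chi^2$-test at every $M$.*

*(c) Let $G_k$ be the distribution function of the largest squared singular value of a $(p-k+1)\times(m-k+1)$ standard normal matrix. Put $\lambda_0=\infty$ and*
$$Q_k=1-G_k(\lambda_k)/G_k(\lambda_{k-1}),\qquad k=1,\dots,m.$$
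*If $M$ has rank $r_0$, then $Q_k\ge U_k$ for all $k>r_0$, where the $U_k$ are independent standard uniform variables, independent of $Q_1,\dots,Q_{r_0}$. Let $\hat r$ be the rank selected by applying a stopping rule of G'Sell et al. (2016) to $Q_1,\dots,Q_m$. Their ForwardStop rule gives $E\{(\hat r-r_0)_+/\max(\hat r,1)\}\le\alpha$, and their StrongStop rule gives $\Pr(\hat r>r_0)\le\alpha$.*

Choi, Taylor and Tibshirani (2017) apply StrongStop to their own $p$-values, but support this by simulation, as the independence it requires was not established. Part (c) provides $p$-values for which the guarantee holds.

Theorem 1 says that $g_0$ bounds the conditional law from above. For proportional means the exponent can be raised. With $(a)_j$ denoting the rising factorial, define
$$\gamma_p=1-\sup_{u>0}\frac{\sum_{j\ge0}\frac{j}{2j-1}w_j(u)}{\sum_{j\ge0}w_j(u)},\qquad w_j(u)=\frac{(1/2)_j\,u^j}{(j!)^2\,(p/2)_j}.\tag{1}$$

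**Theorem 3.** *Let $r=1$ and $0\le\gamma\le\gamma_p$. Under $H_0$, the ratio $f(x\mid\ell)/g_\gamma(x\mid\ell)$ is nonincreasing on $\{x_1<\ell\}$. If $m=2$ and $\gamma>\gamma_p$, then for every $\ell$ this fails for some $M$ of rank one. Moreover, $0.3\le\gamma_p<1/2$ for all $p\ge2$.*

We have not determined the best exponent when $m>2$. Theorem 3 concerns the conditional law, and does not contradict the numerical findings on unconditional size cited above.

## 2. Exact conditional distribution of the small eigenvalues

By James (1964, equation 68), the joint density of the ordered eigenvalues is proportional to
$$F(\lambda)\prod_{i=1}^m\lambda_i^{(p-m-1)/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j),$$
where
$$F(\lambda)=\sum_\kappa\frac{C_\kappa(M^TM/4)\,C_\kappa(\lambda)}{(p/2)_\kappa\,|\kappa|!\,C_\kappa(I_m)}.\tag{2}$$
The sum runs over partitions $\kappa$ with at most $m$ parts, $C_\kappa$ is the zonal polynomial, and $(p/2)_\kappa=\prod_i((p-i+1)/2)_{\kappa_i}>0$.

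The factor $C_\kappa(M^TM/4)$ is nonnegative, and it vanishes if $\kappa$ has more than $\operatorname{rank}M$ parts. Hence, under $H_0$, the function $F$ is a nonnegative combination of zonal polynomials whose partitions have at most $r$ parts. Theorem 1 uses nothing else about $F$.

Because $(p-r)-q=p-m$, the reference density is
$$g(x)\propto\prod_{j}x_j^{(p-m-1)/2}e^{-x_j/2}\prod_{j<k}(x_j-x_k),\qquad x_1>\dots>x_q>0.$$
Therefore
$$f(x\mid\ell)=\frac{g(x)\,h_\ell(x)}{E\,h_\ell(\xi)},\qquad h_\ell(x)=F(\ell,x)\prod_{i\le r,\ j\le q}(\ell_i-x_j)_+ .\tag{3}$$

It costs nothing to work with the monic Jack polynomials $P_\kappa$ with Jack parameter $1/\theta$, where $\theta>0$. They are symmetric and homogeneous, and have nonnegative coefficients. When $\theta=1/2$, $C_\kappa$ is a positive multiple of $P_\kappa$.

For a box $\square$ of the diagram of $\kappa$, with $a$ boxes to its right and $l$ boxes below it, put
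$$b_\kappa(\square)=\frac{a+\theta l+\theta}{a+\theta l+1}.$$
We need three known expansions.

*Branching* (Macdonald, 1995, Chapter VI, (6.24), §7 and §10). For a single extra variable $t$,
$$P_\kappa(y,t)=\sum_\nu\psi_{\kappa/\nu}\,t^{|\kappa|-|\nu|}P_\nu(y).\tag{4}$$
The sum is over $\nu\subseteq\kappa$ such that $\kappa/\nu$ is a horizontal strip. The coefficient $\psi_{\kappa/\nu}$ is the product of $b_\nu(\square)/b_\kappa(\square)$ over the boxes whose row meets $\kappa/\nu$ and whose column does not.

*Pieri rule* (Macdonald, 1995, Chapter VI, (6.24) and §10). If $e_k$ is the $k$th elementary symmetric polynomial, then
$$e_kP_\mu=\sum_\eta\psi'_{\eta/\mu}P_\eta.\tag{5}$$
The sum is over $\eta$ such that $\eta/\mu$ is a vertical strip of $k$ boxes. The coefficient $\psi'_{\eta/\mu}$ is the product of $b_\eta(\square)/b_\mu(\square)$ over the boxes whose column meets $\eta/\mu$ and whose row does not. In $r$ variables, $e_rP_\nu=P_{\nu+(1^r)}$.

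*Translation* (Okounkov and Olshanski, 1997; for the nonnegativity, Sahi, 2011). In a fixed number $n$ of variables,
$$P_\kappa(y_1+t,\dots,y_n+t)=\sum_{\mu\subseteq\kappa}a_{\kappa\mu}\,t^{|\kappa|-|\mu|}P_\mu(y_1,\dots,y_n),\qquad a_{\kappa\mu}\ge0.\tag{6}$$

Expansions (4) and (6) have nonnegative coefficients and never increase the number of parts. Both features will be used below.

## 3. Proof of likelihood ratio dominance

In the central case $F=1$, and $h_\ell$ is plainly nonincreasing. In the noncentral case $F$ is increasing, so the two factors in (3) compete. The following inequality shows that the product factor wins, term by term in (2).

**Proposition 4.** *Let $\theta>0$ and let $\kappa$ have at most $r$ parts. Suppose $\ell_1,\dots,\ell_r>t\ge0$, and let $z$ be a finite, possibly empty, list of nonnegative numbers. Then*
$$\frac{\partial}{\partial t}P_\kappa(\ell,t,z)\le\max(1,\theta)\Big(\sum_{i=1}^r\frac1{\ell_i-t}\Big)P_\kappa(\ell,t,z).\tag{7}$$
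*For each $r$ and $\theta$, the constant $\max(1,\theta)$ is best possible.*

When $r=1$, $\theta=1/2$ and $z$ is empty, $P_{(j)}(\ell,t)$ is a multiple of $(\ell t)^{j/2}$ times the $j$th Legendre polynomial at $(\ell+t)/(2\sqrt{\ell t})$. In that case (7) is the key inequality of Katiyar and Zhao (2021), which they prove with Bonnet's recursion. We will instead translate $t$ to zero, where the two sides can be compared coefficient by coefficient.

*Proof.* We first treat $t=0$ with $z$ empty. Let $\mu$ have at most $r$ parts and let $y\in(0,\infty)^r$. Let $I$ be the set of rows $i$ with $\mu_i>\mu_{i+1}$. For $i\in I$, let $\nu^i$ be $\mu$ with the last box of row $i$ removed, and put $\eta^i=\nu^i+(1^r)$. By (4),
$$\frac{\partial}{\partial t}P_\mu(y,t)\Big|_{t=0}=\sum_{i\in I}\psi_{\mu/\nu^i}P_{\nu^i}(y).\tag{8}$$
Each $\eta^i/\mu$ is a vertical strip of $r-1$ boxes. Applying (5) and discarding any other terms, which are nonnegative, gives
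$$\Big(\sum_{i=1}^r\frac1{y_i}\Big)P_\mu(y)=\frac{e_{r-1}(y)P_\mu(y)}{e_r(y)}\ \ge\ \sum_{i\in I}\psi'_{\eta^i/\mu}P_{\nu^i}(y).\tag{9}$$

Fix $i\in I$ and write $\nu=\nu^i$ and $\eta=\eta^i$. The strip $\mu/\nu$ is the single box $(i,\mu_i)$, so
$$\psi_{\mu/\nu}=\prod_{c=1}^{\mu_i-1}\frac{b_\nu(i,c)}{b_\mu(i,c)}.$$
Row $i$ is the only row of $\eta$ that does not meet $\eta/\mu$. If column $c$ does not meet $\eta/\mu$ either, then $b_\eta(i,c)=b_\mu(i,c)$. The Pieri product may therefore be extended over the whole row:
$$\psi'_{\eta/\mu}=\prod_{c=1}^{\mu_i}\frac{b_\eta(i,c)}{b_\mu(i,c)}.$$

The diagram $\eta$ is $\nu$ with a column of length $r$ attached on the left. Hence $b_\eta(i,c+1)=b_\nu(i,c)$, and all but two factors cancel:
$$\frac{\psi_{\mu/\nu}}{\psi'_{\eta/\mu}}=\frac{b_\mu(i,\mu_i)}{b_\eta(i,1)}=\frac{\theta s}{s-1+\theta},\qquad s=\mu_i+\theta(r-i)\ge1.\tag{10}$$
As $s$ runs from $1$ to $\infty$, this ratio moves monotonically from $1$ to $\theta$. Comparing (8) with (9) proves (7) in this case.

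Next let $t\ge0$ be arbitrary, still with $z$ empty, and put $y_i=\ell_i-t$. By (6) in $r+1$ variables,
$$P_\kappa(\ell,t+\varepsilon)=\sum_{\mu\subseteq\kappa}a_{\kappa\mu}\,t^{|\kappa|-|\mu|}P_\mu(y,\varepsilon).$$
Every $\mu$ here has at most $r$ parts. Differentiating at $\varepsilon=0$ and applying the first case to each term gives (7).

For general $z$, repeated use of (4) writes $P_\kappa(\ell,t,z)$ as a combination of the $P_\mu(\ell,t)$ with $\mu\subseteq\kappa$. The coefficients are nonnegative and do not depend on $(\ell,t)$, so (7) follows again.

Finally, take $\kappa=(N^r)$, $t=0$ and $z$ empty. Then $I=\{r\}$ and (9) is an equality. Thus (7) holds with equality when its constant is replaced by $\theta N/(N-1+\theta)$. Taking $N=1$ and $N\to\infty$ shows that the constant cannot be lowered. ∎

We can now prove Theorem 1. Take $\theta=1/2$, and let $\kappa$ have at most $r$ parts. By (7) and symmetry, $C_\kappa(\ell,x)\prod_{i,j}(\ell_i-x_j)$ is nonincreasing in each $x_j$ on the cube $[0,\ell_r)^q$. Summing the series (2) shows that $h_\ell$ is nonincreasing on that cube. It is nonnegative there and zero outside, so it is nonincreasing on $[0,\infty)^q$. By (3), this is the first assertion.

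For the second, put $R_0=\sum_j\xi_j=\operatorname{tr}Z^TZ$. This variable is $\chi^2_d$ and, by spherical symmetry, is independent of $D=\xi/R_0$. By (3), the conditional density of $R$ at $s$, divided by the $\chi^2_d$ density, is
$$\rho_\ell(s)=E\,h_\ell(sD)\big/E\,h_\ell(\xi).\tag{11}$$
This is nonincreasing in $s$, and so is its average over $\ell$. ∎

There is also an easy bound in the other direction, in the spirit of Perlman and Olkin (1980). The ratio $f/g_1$ is proportional to $F$, which is strictly increasing when $M\ne0$. So the conditional law always lies between $g_1$ and $g_0$. In particular, an upper-tail test of one eigenvalue given all the others, calibrated at $M=0$, rejects with probability above $\alpha$ at every $M\ne0$. This applies to the conditional singular value test of Choi, Taylor and Tibshirani (2017) when it is read as a test of $H_0$.

## 4. Proof of conditional validity

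We prove the three parts of Corollary 2 in turn.

For (a), the monotonicity of (11) gives
$$\Pr(R>b\mid\ell)\le\rho_\ell(b)\Pr(\chi^2_d>b),\qquad \Pr(a<R\le b\mid\ell)\ge\rho_\ell(b)\Pr(a<\chi^2_d\le b).$$
These two inequalities imply the claim.

For (b) we use the FKG inequality (see Karlin and Rinott, 1980). It states that if a density satisfies $\pi(x\vee x')\pi(x\wedge x')\ge \pi(x)\pi(x')$, then bounded nondecreasing functions are nonnegatively correlated under $\pi$.

The density $g_0(\cdot\mid\ell)$ satisfies this condition. It is a product of functions of single coordinates and the kernels $(x_j-x_k)_+$, each of which is totally positive of order two. For Wishart eigenvalues this observation goes back to Dykstra and Hewett (1978).

Now $f$ is proportional to $g_0h_\ell$, with $h_\ell$ bounded and nonincreasing. Hence, for every nondecreasing statistic $S$ and every $c$,
$$\Pr\{S(x)>c\mid\ell\}\le\Pr\{S(\xi)>c\mid\xi_1<\ell_r\}.\tag{12}$$
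Taking $S(x)=\sum_jx_j$ gives the conditional level.

For the power comparison, the density of $R_0$ given $\xi_1<t$ is proportional to the $\chi^2_d$ density times $\Pr(sD_1<t)$. This factor is nonincreasing in $s$. It equals one for $s<t$ and zero for $s\ge qt$. It follows that $c_\alpha(t)$ is strictly smaller than both $qt$ and the quantile $\chi^2_d(1-\alpha)$. The new rejection region therefore contains the old one, and their difference has positive Lebesgue measure. The eigenvalue density is positive for every $M$, which completes (b).

For (c), let $k>r_0$. Let $U_k$ be the true conditional survival function of $\lambda_k$ given $\lambda_1,\dots,\lambda_{k-1}$, evaluated at $\lambda_k$. Each $U_k$ is uniform given the preceding eigenvalues. So these variables are independent of one another and of $\lambda_1,\dots,\lambda_{r_0}$, which determine $Q_1,\dots,Q_{r_0}$.

For $k\ge2$, inequality (12) with $r=k-1$ and $S(x)=x_1$ gives $U_k\le Q_k$. If $k=1$, then $M=0$ and $U_1=Q_1$.

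With $\max\emptyset=0$, the ForwardStop and StrongStop rules select, respectively,
$$\max\Big\{k:-\frac1k\sum_{j\le k}\log(1-Q_j)\le\alpha\Big\},\qquad \max\Big\{k:\exp\Big(\sum_{j=k}^m\frac{\log Q_j}{j}\Big)\le\frac{k\alpha}m\Big\}.$$
G'Sell et al. (2016) prove the two error bounds in (c) when the null $p$-values are independent uniform variables, independent of the others. The bounds therefore hold when $Q_k$ is replaced by $U_k$ for $k>r_0$. Restoring the larger values $Q_k$ can only decrease $\hat r$, and both error measures are nondecreasing in $\hat r$. ∎

## 5. Proof of the best exponent for proportional means

Proposition 4 is sharp for individual polynomials, so any improvement must use the coefficients in (2). Let $r=1$ and $\omega=\operatorname{tr}M^TM$. Only one-part partitions occur. For these, $C_{(j)}(\lambda)/C_{(j)}(I_m)=E(\sum_k\lambda_kn_k^2)^j$, where $n$ is uniform on the unit sphere of $\mathbb R^m$. Thus
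$$F(\lambda)=E\,\Psi\Big(\sum_k\lambda_kn_k^2\Big),\qquad \Psi(s)=\sum_{j\ge0}\frac{(\omega s/4)^j}{j!\,(p/2)_j}.$$
The ratio $f/g_\gamma$ is proportional to $F(\lambda)\prod_{i\ge2}(\lambda_1-\lambda_i)^{1-\gamma}$. For the first assertion of Theorem 3, it therefore suffices to show that
$$(\lambda_1-\lambda_i)\frac{\partial F}{\partial\lambda_i}\le(1-\gamma_p)F,\qquad i\ge2,\tag{13}$$
whenever $\lambda_2,\dots,\lambda_m\in[0,\lambda_1)$.

Condition on all coordinates of $n$ except $n_1$ and $n_i$. Then $B=n_1^2/(n_1^2+n_i^2)$ has the $\mathrm{Beta}(1/2,1/2)$ law. We can write $\sum_k\lambda_kn_k^2=s+vB$, where $s\ge0$ and $v=(n_1^2+n_i^2)(\lambda_1-\lambda_i)$ are fixed. Put $\varphi(B)=\Psi(s+vB)$. Since $(\lambda_1-\lambda_i)n_i^2=v(1-B)$, inequality (13) will follow from
$$E\{(1-B)\varphi'(B)\}\le(1-\gamma_p)E\,\varphi(B).\tag{14}$$

The binomial theorem gives
$$\varphi(B)=\sum_{k\ge0}\frac{(\omega s/4)^k}{k!\,(p/2)_k}\sum_{j\ge0}\frac{(\omega vB/4)^j}{j!\,(p/2+k)_j}.$$
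Let $V_0=1$ and $V_k\sim\mathrm{Beta}(p/2,k)$ for $k\ge1$. Then $1/(p/2+k)_j=E(V_k^j)/(p/2)_j$. So $\varphi$ is a positive mixture, over $u\ge0$, of the functions
$$\varphi_u(B)=\sum_{j\ge0}\frac{(uB)^j}{j!\,(p/2)_j}.$$
The beta moments satisfy $EB^j=(1/2)_j/j!$ and $E\{jB^{j-1}(1-B)\}=\frac j{2j-1}EB^j$. Hence
$$E\,\varphi_u(B)=\sum_jw_j(u),\qquad E\{(1-B)\varphi_u'(B)\}=\sum_j\frac j{2j-1}w_j(u).$$
By the definition (1), each $\varphi_u$ satisfies (14). So does the mixture, and (13) is proved.

For optimality, let $m=2$ and $\lambda_2=0$. Then $s=0$ and $\varphi=\varphi_u$ with $u=\omega\lambda_1/4$. Thus $\lambda_1\,\partial\log F/\partial\lambda_2$ equals the quotient in (1). If $\gamma>\gamma_p$, we can choose $\omega$ so that this quotient exceeds $1-\gamma$. The ratio $f/g_\gamma$ is then strictly increasing near $\lambda_2=0$.

It remains to bound $\gamma_p$. The numbers $\frac j{2j-1}-\frac12$ equal $-\frac12$ at $j=0$ and $\frac12$ at $j=1$, and are positive thereafter. At $u=p$ we have $w_0=w_1=1$, so the quotient in (1) exceeds $1/2$. Hence $\gamma_p<1/2$.

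For $p>2$ we have $1/(p/2)_j=E(V^j)/j!$ with $V\sim\mathrm{Beta}(1,p/2-1)$. The weights for $p$ are thus mixtures of the weights for $p=2$, which gives $\gamma_p\ge\gamma_2$. For $p=2$, dropping the negative terms with $j\ge4$ gives
$$\sum_j\Big(\frac j{2j-1}-\frac7{10}\Big)w_j(u)\le-\frac7{10}+\frac{3u}{20}-\frac{u^2}{320}-\frac{u^3}{1152}.$$
For $u\ge0$ we have $u^2\ge8u-16$ and $u^3\ge147u-686$. The right side is therefore at most $-0.05-0.002u<0$, and so $\gamma_2\ge0.3$. ∎

## 6. Numerical illustration

Summing the series in (1) gives $\gamma_2\approx0.320$ and $\gamma_3\approx0.335$. These approximations are not used in any proof.

We illustrate the tests with two vectors in dimension $p=3$. Here $g_\gamma(x\mid\ell)\propto e^{-x/2}(\ell-x)^\gamma$ on $(0,\ell)$, and the $\chi^2$-test at level 5% has critical value $5.99$. Table 1 lists the corresponding quantiles of $g_\gamma$. At $\lambda_1=10$, the exponent $0.3$ recovers about three quarters of the reduction offered by the classical approximation, and its conditional level is guaranteed.

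**Table 1.** Upper 5% points of $g_\gamma(\cdot\mid\lambda_1)$ for $m=2$ and $p=3$. The columns $\gamma=0$ and $\gamma=0.3$ give conditionally valid tests, by Theorems 1 and 3.

| $\lambda_1$ | $\gamma=0$ | $\gamma=0.3$ | $\gamma=1/2$ | $\gamma=1$ |
|---|---|---|---|---|
| 4 | 3.45 | 3.13 | 2.94 | 2.57 |
| 10 | 5.75 | 5.23 | 4.96 | 4.44 |
| 20 | 5.99 | 5.76 | 5.61 | 5.29 |

At $M=0$ the rejection probabilities have closed forms. The variables $A_1=e^{-\lambda_2/2}$ and $A_2=e^{-(\lambda_1-\lambda_2)/2}$ are independent, with densities $2a$ and $-\log a$ on $(0,1)$. The $\chi^2$-test rejects when $A_1<\alpha$, which has probability $\alpha^2$. The test of Corollary 2(b) rejects when $A_1<\alpha/\{1-(1-\alpha)A_2\}$, which has probability $\alpha^2\log(1/\alpha)/(1-\alpha)$. At $\alpha=5\%$ these probabilities are $0.25\%$ and $0.79\%$. Truncation alone thus roughly triples the rejection probability at $M=0$, although the test remains conservative there.

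## References

Choi, Y., Taylor, J. and Tibshirani, R. (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. *Ann. Statist.* **45**, 2590–2617.

Dykstra, R. L. and Hewett, J. E. (1978). Positive dependence of the roots of a Wishart matrix. *Ann. Statist.* **6**, 235–238.

G'Sell, M. G., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. *J. R. Stat. Soc. B* **78**, 423–444.

Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. *Quant. Econ.* **10**, 487–526.

Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica* **80**, 2649–2666.

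Hoekstra, J. and Windmeijer, F. (2026). Best feasible conditional critical values for a more powerful subvector Anderson–Rubin test. arXiv:2601.17843.

James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.* **35**, 475–501.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* **10**, 467–498.

Katiyar, E. and Zhao, Q. (2021). On testing mean proportionality of multivariate normal variables. arXiv:2103.05574.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press.

Muirhead, R. J. (1978). Latent roots and matrix variates: a review of some asymptotic results. *Ann. Statist.* **6**, 5–33.

Okounkov, A. and Olshanski, G. (1997). Shifted Jack polynomials, binomial formula, and applications. *Math. Res. Lett.* **4**, 69–78.

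Perlman, M. D. and Olkin, I. (1980). Unbiasedness of invariant tests for MANOVA and other multivariate problems. *Ann. Statist.* **8**, 1326–1341.

Sahi, S. (2011). Binomial coefficients and Littlewood–Richardson coefficients for Jack polynomials. *Int. Math. Res. Not.* **2011**, 1597–1612.

Schott, J. R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. *Biometrika* **71**, 561–567.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *J. Amer. Statist. Assoc.* **114**, 1291–1304.
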